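# The computational cost of blocking for ergodic diffusions: a logarithmic Sobolev characterisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long diffusion bridges are commonly simulated by *blocking*, that is, by a Gibbs sampler which repeatedly redraws short overlapping pieces of the path. Mider, Jenkins, Pollock and Roberts showed that this has cost linear in the duration $T$ for the Ornstein–Uhlenbeck process. In this article we identify the property of a diffusion that makes blocking stable over long horizons. For the ergodic diffusions accessible to path-space rejection sampling, in any dimension, we prove that some fixed block length contracts relative entropy at a rate independent of $T$ if and only if the invariant law satisfies a logarithmic Sobolev inequality. No convexity of the potential and no growth condition on the drift is assumed. When the inequality holds we give an explicit block length, and the sampler reaches total variation accuracy $\alpha$ from a cold start at expected cost $\mathcal O(T\log(T/\alpha))$. Under a regularity condition the characterisation extends to non-reversible diffusions, with hyperboundedness in place of the inequality. An example shows that a lower bound on the block length is needed.

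**Keywords:** Blocking · Diffusion bridge · Hypercontractivity · Markov chain Monte Carlo · Relative entropy

## 1 Introduction

Bayesian inference for a discretely observed diffusion
$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,\qquad X_t\in\mathbb R^d, \tag{1}
$$
usually proceeds by imputing the missing path (Roberts and Stramer, 2001). The basic task is to draw from the law $\mathbb P^\star$ of $X$ on $[0,T]$ given its end-points $x_0$ and $x_T$. Rejection sampling on path-space (Beskos and Roberts, 2005) does this exactly, but for an ergodic target its cost is exponential in $T$. Blocking (Shephard and Pitt, 1997) places $m$ anchors at spacing $\delta=T/(m+1)$ and repeatedly redraws the path between the two neighbours of an anchor. Only short bridges are then required, and the question becomes how many sweeps over the anchors are needed.

Mider et al. (2020) answered this question for two Gaussian targets, using the spectral theory of Roberts and Sahu (1997). With $\delta$ fixed, the total cost is $\mathcal O(T^3)$ for Brownian motion and $\mathcal O(T)$ for the Ornstein–Uhlenbeck process. They attributed the difference to ergodicity. Gaussian bridges can be simulated directly, however, so one would like to know which nonlinear diffusions share the good behaviour, and how $\delta$ should be chosen for them.

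Existing general results require structure that most diffusions lack. Singh et al. (2017) obtain rates independent of the horizon for blocked samplers in hidden Markov models, under uniform upper and lower bounds on transition densities. Such bounds already fail for the Ornstein–Uhlenbeck process. Entropy contraction for Gibbs samplers is known under weak dependence or spatial mixing conditions which hold uniformly over boundary values (Caputo et al., 2015; Caputo and Parisi, 2021), under strong log-concavity (Ascolani et al., 2024), and under curvature conditions (Caputo and Salez, 2024). In a different direction, Blanchet et al. (2026) simulate bridges exactly, without blocking, at polynomial cost in $T$ when the coefficients are bounded.

In this article we give a necessary and sufficient condition. We first consider the class of ergodic diffusions for which Mider et al. (2020) set up the rejection sampler.

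**Assumption 1.** We have $\sigma=I$ and $b=\nabla A$ with $A\in C^2$. The measure $\pi(\mathrm dx)=e^{2A(x)}\mathrm dx$ is a probability, and $\phi:=\frac12(|b|^2+\Delta A)$ has a finite infimum $\Phi$.

Write $P_t$ for the semigroup of $X$ and $p_t(x,y)$ for its transition density *with respect to $\pi$*. The law $\pi$ satisfies a logarithmic Sobolev inequality with constant $\lambda>0$ if
$$
\lambda\operatorname{Ent}_\pi(f^2)\le\int|\nabla f|^2\,\mathrm d\pi\quad\text{for all smooth }f, \tag{2}
$$
where $\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb E[f]\log\mathbb E[f]$.

Let $\mathbb G$ be the law under $\mathbb P^\star$ of the values of the path at the anchors, and let $K$ be the kernel of one sweep. With $H$ denoting relative entropy, set
$$
\kappa_n(\delta,m):=\sup\Big\{\frac{H(QK^n\mid\mathbb G)}{H(Q\mid\mathbb G)}:\ 0<H(Q\mid\mathbb G)<\infty\Big\}.
$$
The updating schemes and the cost $C_{\texttt{blocking}}$ are recalled in Section 2. Throughout, $m\ge2$ and the two end-points are held fixed as $T$ grows.

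**Theorem 1.** *Suppose Assumption 1 holds, and consider either the checkerboard or the random scheme. The following are equivalent.*

*(a) The inequality (2) holds for some $\lambda>0$.*

*(b) There are $\delta>0$ and $n\ge1$ such that $\liminf_{m\to\infty}\kappa_n(\delta,m)<1$.*

*(c) There is $\delta_0$ such that $\kappa_1(\delta,m)\le1/2$ for all $\delta\ge\delta_0$ and all $m$.*

*Under (a) one may take, for a universal constant $c_0$,*
$$
\delta_0=\frac2\lambda\log(c_0D),\qquad D:=d+\frac{|\Phi|}\lambda+\log p_{1/\lambda}(x_0,x_0)+\log p_{1/\lambda}(x_T,x_T). \tag{3}
$$

**Corollary 1.** *Suppose Assumption 1 and (2) hold, and fix $\delta\ge\delta_0$. For the checkerboard, lexicographic and random schemes,*
$$
C_{\texttt{blocking}}(T)=\mathcal O(T)\qquad\text{as }T\to\infty.
$$
*If the checkerboard scheme is started from any path in a fixed compact set, it produces a path within total variation distance $\alpha\in(0,1/2)$ of $\mathbb P^\star$ at expected total cost $\mathcal O(T\log(T/\alpha))$.*

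*Remark.* Condition (a) concerns only a measure on $\mathbb R^d$. It holds, for instance, whenever $-A$ is a bounded perturbation of a strongly convex function, so multimodal targets are covered. It also forces Gaussian tails. Thus the geometrically ergodic diffusion with $b(x)=-\tanh x$ violates (b) at every block length.

The proof does not rest on reversibility, and Theorem 2 in Section 3 gives a version for general diffusions (1). The main step is Theorem 3, an entropy inequality for Markov chains with weak but unbounded interactions, which needs no uniformity over boundary values. Section 4 shows that (c) can fail for short blocks. All proofs are in the appendices.

## 2 Blocking

The anchors are $k_i=i\delta$ for $1\le i\le m$. From now on integer subscripts refer to the *knots* $X_i:=X_{k_i}$, with $X_0=x_0$ and $X_{m+1}=x_T$. To *update* $i$ is to redraw the path on $((i-1)\delta,(i+1)\delta)$ from the bridge between $X_{i-1}$ and $X_{i+1}$.

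**Definition 1.** A sweep of the *checkerboard* scheme updates all odd indices and then all even indices. A sweep of the *lexicographic* scheme updates $1,\dots,m$ in order. A sweep of the *random* scheme updates $m$ independent uniformly chosen indices.

As in Mider et al. (2020), we study the Markov chain formed by the knots, whose invariant law is $\mathbb G$. On densities with respect to $\mathbb G$, updating $i$ acts as conditional expectation given the other knots. After a checkerboard sweep the path has the correct conditional law given its knots, so the total variation errors of the path and of the knots agree.

Let $\rho$ be the spectral radius of $K$ on the mean-zero functions in $\mathcal L^2(\mathbb G)$, and let $\mathcal T=-1/\log\rho$ be the relaxation time. Under Assumption 1 an update proposes Brownian bridges $Y$ and accepts with probability $\exp\{-\int(\phi(Y_t)-\Phi)\mathrm dt\}$. We measure cost by the number of proposals. For fixed $\delta$ this is the cost model of Mider et al. (2020). We put
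$$
C_{\texttt{blocking}}:=\mathcal T\cdot C_{\texttt{sweep}},
$$
where $C_{\texttt{sweep}}$ is the expected cost of a sweep in equilibrium.

For general diffusions (1) we replace Assumption 1 by the following two conditions.

**Assumption 2.** There is an invariant probability $\pi$, and there are positive transition densities $p_t$ with respect to $\pi$. They integrate to one in each variable and satisfy the Chapman–Kolmogorov equations everywhere, and $p_t(x,y)\to1$ as $t\to\infty$ for all $x,y$.

**Assumption 3.** There are $t_0,a>0$ and $V:\mathbb R^d\to[1,\infty)$ with $\pi(e^{aV})<\infty$ such that, for all $x,y$,
$$
p_{t_0}(x,y)\ge e^{-V(x)-V(y)},\qquad \pi\big(p_{t_0}(x,\cdot)^{1+a}\big)\le e^{V(x)},\qquad \pi\big(p_{t_0}(\cdot,x)^{1+a}\big)\le e^{V(x)}.
$$

Assumption 1 implies Assumption 2; see Appendix A.

*Remark.* Suppose that the Lebesgue transition density at time one lies between $C^{-1}e^{-C|y-\vartheta(x)|^2}$ and $Ce^{-|y-\vartheta(x)|^2/C}$ for a map $\vartheta$ of linear growth. Delarue and Menozzi (2010) prove such bounds for Lipschitz drifts with bounded, Hölder, uniformly elliptic volatility, and for a class of hypoelliptic equations. The density of $\pi$ then lies between $e^{-C'(1+|y|^2)}$ and $C'$. If $\pi(e^{c|x|^2})<\infty$ for some $c>0$, Gaussian integration gives Assumption 3 with $V=C''(1+|x|^2)$ and $a$ small.

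## 3 Computational analysis

Call the semigroup *hyperbounded* if some $P_t$ maps $\mathcal L^2(\pi)$ boundedly into $\mathcal L^q(\pi)$ for some $q>2$.

**Theorem 2.** *Under Assumptions 2 and 3, for the checkerboard or the random scheme, each of (b) and (c) in Theorem 1 is equivalent to hyperboundedness.*

Theorems 1 and 2 both follow from the results of this section.

### 3.1 Interaction between neighbouring knots

**Definition 2.** The spacing $\delta$ is *$\varepsilon$-weak* if there is $w:\mathbb R^d\to[1,\infty)$ with $\pi(e^w)\le e^3$, $w(x_0)\le2$ and $w(x_T)\le2$, such that
$$
|\log p_t(x,y)|\le\varepsilon\{w(x)+w(y)\}\qquad\text{for all }t\ge\delta\text{ and all }x,y. \tag{4}
$$

The function $w$ is unbounded in the cases of interest. However small $\varepsilon$ is, a sufficiently extreme knot can dictate the behaviour of arbitrarily many of its neighbours.

**Lemma 1.** *Under Assumption 1 and (2), every $\delta\ge2/\lambda$ is $\varepsilon$-weak with $\varepsilon=6De^{-\lambda\delta}$ and $w(x)=1+D^{-1}\log p_{1/\lambda}(x,x)$.*

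**Lemma 2.** *Suppose Assumptions 2 and 3 hold and the semigroup is hyperbounded. There are $C,c>0$ such that every sufficiently large $\delta$ is $Ce^{-c\delta}$-weak.*

### 3.2 Cost of a single sweep

The acceptance probability on a block depends on its end-points and need not be bounded below. Its reciprocal is nevertheless bounded in expectation along the run.

**Proposition 1.** *In the setting of Corollary 1, $C_{\texttt{sweep}}=\mathcal O(m)$ for all three schemes. For the checkerboard scheme started in a fixed compact set, every sweep has expected cost at most $Cm$, and the law of the knots after the first sweep has relative entropy at most $Cm$. Here $C$ depends on neither $m$ nor the sweep.*

### 3.3 Cost of multiple sweeps

We must bound the information that all the even knots together carry about all the odd knots. Decay of correlations between past and future does not suffice for bounds of this kind: Bradley (2001) constructed a $\rho$-mixing Markov chain which is not interlaced $\rho$-mixing. Condition (4) does suffice.

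**Theorem 3.** *There is a universal constant $c_1$ with the following property. Suppose $\delta$ is $\varepsilon$-weak with $\varepsilon\le10^{-4}$. Let $f\ge0$ be a function of the knots of one parity, and let $g$ be its conditional expectation given the knots of the other parity. Then, for every $m$,*
$$
\operatorname{Ent}_{\mathbb G}(g)\le c_1\varepsilon\operatorname{Ent}_{\mathbb G}(f). \tag{5}
$$

The proof decomposes entropy along a filtration, as in the martingale method of Lu and Yau (1993). Revealing one knot at a time would require an estimate conditional on an extreme knot, and (4) supplies no useful one. We instead reveal whole excursions between knots at which $w$ is small. The rarity of extreme values can then be used inside each excursion.

Set $\varepsilon_0:=\min\{10^{-4},1/(4c_1)\}$, and take $c_0=6/\varepsilon_0$ in (3).

**Proposition 2.** *Suppose $\delta/2$ is $\varepsilon$-weak with $\varepsilon\le\varepsilon_0$. Then for every function $f\ge0$ of the knots,*
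$$
(1-c_1\varepsilon)\operatorname{Ent}_{\mathbb G}(f)\le\sum_{i=1}^m\mathbb E\operatorname{Ent}(f\mid X_j,\ j\ne i). \tag{6}
$$
*The checkerboard scheme has $\kappa_1\le c_1\varepsilon$ and $\rho\le c_1\varepsilon$. The lexicographic scheme has $\rho\le c_1\varepsilon$. For the random scheme both $\kappa_1$ and $\rho$ are at most $e^{-(1-c_1\varepsilon)}$.*

In the converse direction, a diffusion that is not hyperbounded has very rare regions which are far cheaper to remain in than to enter. The sampler can shorten a visit to such a region only from its two ends.

**Proposition 3.** *Suppose Assumption 2 holds and the semigroup is not hyperbounded. For the checkerboard and random schemes, and for every $\delta>0$ and $n\ge1$, we have $\kappa_n(\delta,m)\to1$ as $m\to\infty$.*

## 4 An example

For the Ornstein–Uhlenbeck process, the value of $\delta$ affects only the constant in the cost. For nonlinear targets it can affect the order of the mixing time.

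Take $d=1$ and $x_0=x_T=0$. Let $b$ be odd, non-increasing and continuously differentiable, with $|b'|\le2$ and
$$
b(x)=-4^k\qquad\text{for }x\in[4^k,2\cdot4^k],\quad k=0,1,\dots \tag{7}
$$
Then $-1\le\phi\le C(1+x^2)$, and $b(x)\le-x/4$ for $x\ge1$. Assumption 1 holds, and $\pi$ is log-concave with $\pi(e^{cx^2})<\infty$ for some $c>0$. Every such measure satisfies (2) (Bobkov, 1999). By Theorem 1, if $\delta\ge\delta_0$ then $\mathcal O(\log T)$ checkerboard sweeps suffice from any initial law whose relative entropy is polynomial in $T$.

**Proposition 4.** *For the drift (7) and any fixed $\delta<1/2$, there are initial laws with relative entropy $\mathcal O(T^5)$ for which the total variation distance from $\mathbb G$ after $\lfloor m/5\rfloor$ checkerboard sweeps tends to one.*

For this one diffusion, therefore, shortening the blocks raises the number of sweeps from logarithmic to at least linear in $T$.

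## 5 Discussion

We have shown that the logarithmic Sobolev inequality is exactly the condition under which blocks of some fixed length contract relative entropy uniformly in the horizon. For such diffusions this supports the recommendation of Mider et al. (2020) to take $m$ proportional to $T$. It also adds a requirement on the constant of proportionality: a spacing of the size (3) is safe, and a much smaller one may not be.

Our cost bounds concern the dependence on $T$. Their constants contain the factor $e^{2\delta|\Phi|}$ from rejection sampling, and may be large in high dimension. The necessity statement concerns relative entropy, and we do not claim that (2) is necessary for a bounded $\mathcal L^2$ relaxation time. Nor have we determined whether (2) bounds that relaxation time for every $\delta>0$. For the lexicographic scheme we have proved only the $\mathcal L^2$ bound. It would be of interest to extend Theorem 3 to noisy observations, and to samplers which also update parameters.

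## Appendix A. Bounds on the transition density

Norms and inner products are taken with respect to $\pi$. We use four known facts. The first three concern the setting of Assumption 1 and can be found in Bakry et al. (2014, Chapter 5).

* **(F1)** If (2) holds, then for $f,g\ge0$, $s>0$ and $\eta=e^{-\lambda s}$,
$$\|f\|_{1-\eta}\|g\|_{1-\eta}\le\langle f,P_sg\rangle\le\|f\|_{1+\eta}\|g\|_{1+\eta}.$$
These are the two-function forms of reverse hypercontractivity and of the theorem of Gross (1975).
* **(F2)** If (2) holds and $\bar x$ is the mean of $\pi$, then $\pi(e^{u\cdot(x-\bar x)})\le e^{|u|^2/(4\lambda)}$ for all $u\in\mathbb R^d$.
* **(F3)** Hyperboundedness together with a spectral gap implies (2).
* **(F4)** An ergodic self-adjoint Markov operator which is bounded from $\mathcal L^2$ to $\mathcal L^q$, $q>2$, has a spectral gap (Miclo, 2015).

Under Assumption 1 the diffusion is conservative and reversible, and Girsanov's formula gives
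$$
p_t(x,y)=e^{-A(x)-A(y)}q_t(x,y)\,\mathbb E\exp\Big\{-\int_0^t\phi(Y_s)\,\mathrm ds\Big\}. \tag{A.1}
$$
Here $q_t$ is the Brownian transition density and $Y$ is a Brownian bridge from $x$ to $y$. In particular $p_t>0$, and $\|p_t(x,\cdot)\|_2^2=p_{2t}(x,x)$ is locally bounded. The spectral theorem gives $p_t(x,y)=\langle p_1(x,\cdot),P_{t-2}p_1(y,\cdot)\rangle\to1$, so Assumption 2 holds.

For a positive probability density $f$, the function $s\mapsto\log\pi(f^{1+s})$ is convex and vanishes at zero. Hence, if $\pi(f^{1+a})\le e^v$, then
$$
\log\pi(f^{1+\eta})\le\eta v/a,\qquad \log\pi(f^{1-\eta})\ge-\eta v/a,\qquad 0<\eta\le\min(a,1). \tag{A.2}
$$

*Proof of Lemma 1.* Put $v(x)=\log p_{1/\lambda}(x,x)\ge0$, $f=p_{1/(2\lambda)}(x,\cdot)$ and $g=p_{1/(2\lambda)}(y,\cdot)$. Then $\pi(f^2)=e^{v(x)}$ and $p_t(x,y)=\langle f,P_{t-1/\lambda}g\rangle$. For $t\ge2/\lambda$ we have $\eta=e^{1-\lambda t}<1/2$. So (F1) and (A.2), with $a=1$, give
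$$
|\log p_t(x,y)|\le2\eta\{v(x)+v(y)\}\le6e^{-\lambda t}\{v(x)+v(y)\}. \tag{A.3}
$$

It remains to bound $\pi(e^v)$, which is the trace of $P_{1/\lambda}$. Under the unitary map $f\mapsto fe^A$, the negative generator becomes $\mathcal H=-\frac12\Delta+\phi$ on $\mathcal L^2(\mathrm dx)$. Integrating (F2) over $u\sim\mathcal N(0,\lambda I)$ yields
$$
\pi\big(e^{\lambda|x-\bar x|^2/2}\big)\le2^{d/2}. \tag{A.4}
$$
If $\pi(f^2)=1$, the variational formula for entropy and (2) therefore give
$$
\frac\lambda2\,\pi(|x-\bar x|^2f^2)\le\operatorname{Ent}_\pi(f^2)+\frac d2\le\frac1\lambda\pi(|\nabla f|^2)+\frac d2.
$$
In the sense of quadratic forms this says that $\mathcal H\ge\lambda^2|x-\bar x|^2/4-\lambda d/4$. Adding the inequality $\mathcal H\ge-\frac12\Delta+\Phi$, we obtain
$$
2\mathcal H\ge-\tfrac12\Delta+\tfrac14\lambda^2|x-\bar x|^2+\Phi-\tfrac14\lambda d.
$$
The right side is a shifted harmonic oscillator of frequency $\lambda/\sqrt2$. By the min–max principle,
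$$
\pi(e^v)=\operatorname{Tr}e^{-\mathcal H/\lambda}\le e^{|\Phi|/(2\lambda)+d/8}\Big(2\sinh\frac1{4\sqrt2}\Big)^{-d}\le e^{2D}.
$$
Since $D\ge1$, Jensen's inequality gives $\pi(e^w)\le e^3$ for $w=1+v/D$. The definition of $D$ gives $w(x_0),w(x_T)\le2$, and (A.3) gives (4). ∎

*Proof of Lemma 2.* The constants $C,c>0$ may change from line to line. Let $N=\|P_s\|_{2\to q}<\infty$, with $2<q<\infty$. The operator $P_s^*P_s$ is hyperbounded and has a positive kernel. By (F4), $\|P_s-\pi\|_{2\to2}<1$, so $\|P_t-\pi\|_{2\to2}\le Ce^{-ct}$.

Write $r'$ for the exponent conjugate to $r$, and interpolate with the $\mathcal L^1$ and $\mathcal L^\infty$ bounds. For $r\ge2$, $P_s$ maps $\mathcal L^r$ to $\mathcal L^{rq/2}$ with norm at most $N^{2/r}$. For $r\le2$ it maps $\mathcal L^r$ to $\mathcal L^{\tilde r}$, where $\tilde r'=r'q'/2$, with norm at most $N^{2/r'}$. On iterating, the exponents of $N$ form convergent geometric series. Thus, for large $t$,
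$$
\|P_t\|_{1+\eta\to2}+\|P_t\|_{2\to1+1/\eta}\le C,\qquad \eta=Ce^{-ct}.
$$
Pair $P_{3t}-\pi=P_t(P_t-\pi)P_t$ with $p_{t_0}(x,\cdot)$ and $p_{t_0}(\cdot,y)$, and bound their $\mathcal L^{1+\eta}$ norms by (A.2). With $\bar V=V(x)+V(y)$ and a suitable $\eta_t=Ce^{-ct}$, this gives for large $t$
$$
|p_t(x,y)-1|\le\eta_te^{\eta_t\bar V}.
$$
It follows that $\log p_t\le2\eta_t\bar V$ everywhere, and that $\log p_t\ge-6\eta_t$ wherever $\eta_t\bar V\le1$.

The upper bound shows that $P_tV$ is finite. Together with the variational formula for entropy it gives
$$
aP_tV(x)\le\log\pi(e^{aV})+2\eta_t\{V(x)+P_tV(x)\}.
$$
Hence $P_tV\le C+C\eta_tV$ for large $t$, and likewise for $P_t^*V$. Put $t'=(t-t_0)/2$. By Jensen's inequality and Assumption 3,
$$
\log p_t(x,y)\ge-P_{t'}V(x)-P^*_{t'}V(y)\ge-C-C\eta_{t'}\bar V.
$$
Where $\eta_t\bar V>1$, this is at least $-C(\eta_t+\eta_{t'})\bar V$. So $|\log p_t|\le Ce^{-ct}\bar V$ everywhere. Take $w=1+V/D'$ with $D'$ sufficiently large. ∎

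## Appendix B. Proofs

Given $X_i=x$, any collection of later knots has a density $r(y_1,\dots,y_k)$ with respect to $\pi^{\otimes k}$. It is the product of the transition densities along $x,y_1,\dots,y_k,x_T$, divided by the transition density from $x$ to $x_T$. All the times involved are at least $\delta$. So if $\delta$ is $\varepsilon$-weak, then
$$
|\log r(y_1,\dots,y_k)|\le2\varepsilon\Big\{w(x)+2+\sum_{l=1}^kw(y_l)\Big\}. \tag{B.1}
$$

*Proof of Theorem 3.* Call the knots on which $f$ depends *inputs* and the others *outputs*. In this proof $C$ denotes universal constants. By truncation and lower semicontinuity of entropy, we may assume that $f$ is bounded above and away from zero, and that $\mathbb Ef=1$.

Let $Q=f\,\mathbb G$, $\mathcal F_t=\sigma(X_0,\dots,X_t)$ and $f_t=\mathbb E[f\mid\mathcal F_t]$, with $\mathcal F_t=\mathcal F_m$ for $t>m$. Define
$$
h_t:=\mathbb E_Q[\log(f_t/f_{t-1})\mid\mathcal F_{t-1}]\ge0,\qquad\text{so that}\qquad\sum_t\mathbb E_Qh_t=\operatorname{Ent}(f).
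$$

We use the functions $\psi(u)=(1+u)\log(1+u)-u$ and $\Theta(u)=|u|\log(1+|u|)$. The function $\Theta$ is convex, and
$$
\tfrac12\Theta\le\psi\le2\Theta\ \text{ on }[-1,\infty),\qquad\Theta(u+v)\le2\Theta(u)+2\Theta(v),\qquad u^2\le(1+|u|)\Theta(u). \tag{B.2}
$$

**Step 1: excursions.** Let $o$ be the last output index. An index $i<o$ is a *cut* if $i=0$, or if $i$ is an output index with $w(X_i)\le11$. Let $\tau_i$ be the first cut after $i$, or $o$ if there is none. Let $\xi_i$ be the vector of outputs with indices in $(i,\tau_i]$. As $i$ ranges over the cuts, these intervals partition $(0,o]$.

By the chain rule for the outputs, $\operatorname{Ent}(g)$ is the $Q$-expected sum, over cuts $i$, of the relative entropy of $\xi_i$ given the outputs up to $i$. Under $\mathbb G$, the law of $\xi_i$ given $\mathcal F_i$ depends only on $X_i$. By convexity, conditioning on all of $\mathcal F_i$ can only increase the expected relative entropy. Hence
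$$
\operatorname{Ent}(g)\le\mathbb E_Q\sum_{i\text{ cut}}H_i,\qquad H_i:=H\big(Q(\xi_i\in\cdot\mid\mathcal F_i)\ \big|\ \mathbb G(\xi_i\in\cdot\mid\mathcal F_i)\big). \tag{B.3}
$$

**Step 2: one excursion.** Fix $i$ and a past for which $i$ is a cut. Write $\mathbb G'$ and $\mathbb E'$ for the conditional law and expectation under $\mathbb G$. Let $j$ be the $\ell$th output index after $i$. Let $Z$ consist of the $\ell$ outputs in $(i,j]$, and let $Y$ consist of the inputs in $(i,j+1]$, of which there are at most $\ell+1$. The event $\{\tau_i=j\}$ has the form $\{Z\in E_j\}$.

By the Markov property, $u_j:=f_{j+1}/f_i-1$ is a function of $Y$ alone. It satisfies $u_j\ge-1$ and $\mathbb E'u_j=0$. Let $L(y,z)$ be the density of $(Y,Z)$ under $\mathbb G'$ with respect to the product of its marginals $\mathbb G'_Y\otimes\mathbb G'_Z$. Then
$$
H_i=\sum_j\int_{E_j}\psi(U_j)\,\mathrm d\mathbb G'_Z,\qquad U_j(z):=\int u_j(y)\{L(y,z)-1\}\,\mathbb G'_Y(\mathrm dy). \tag{B.4}
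$$

Let $S(y,z)\ge1$ be the sum of $w$ over all coordinates of $y$ and $z$, and put $\gamma=84\varepsilon<1/12$. By (B.1), the joint density and both marginal densities have logarithms bounded in absolute value by $28\varepsilon S$. Therefore $|\log L|\le\gamma S$, and $\mathbb G'_Y\otimes\mathbb G'_Z$ has density at most $e^{\gamma S}$ with respect to the product measure $\pi^\otimes$.

On $E_j$, the first $\ell-1$ outputs have $w>11$. Since $\pi(e^{w/2})\le e^{3/2}$ and $\pi(e^{w/2}\mathbf 1_{w>11})\le e^{-5/2}$,
$$
\int_{z\in E_j}e^{S/2}\,\mathrm d\pi^\otimes\le e^{3(\ell+2)/2-5(\ell-1)/2}\le Ce^{-\ell}. \tag{B.5}
$$
In particular $\mathbb G'(\tau_i=j)\le Ce^{-\ell}$.

Write $U_j=U_j^-+U_j^+$ by splitting its defining integral over the sets $\{|u_j|\le e^{S/8}\}$ and $\{u_j>e^{S/8}\}$.

For the first part, the Cauchy–Schwarz inequality and (B.2) give
$$
\Theta(U_j^-)\le(U_j^-)^2\le\mathbb E'\Theta(u_j)\int2e^{S/8}(L-1)^2\,\mathrm d\mathbb G'_Y.
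$$
Now $(L-1)^2\le\gamma^2S^2e^{2\gamma S}\le C\gamma^2e^{(1/8+2\gamma)S}$ and $1/4+3\gamma\le1/2$. So (B.5) yields
$$
\int_{E_j}\Theta(U_j^-)\,\mathrm d\mathbb G'_Z\le C\gamma^2e^{-\ell}\,\mathbb E'\Theta(u_j). \tag{B.6}
$$

For the second part, fix $z$. The measure $u_j\mathbf 1\{u_j>e^{S/8}\}\,\mathrm d\mathbb G'_Y$ has mass at most one, because $u_j\ge-1$ has mean zero. Since $\Theta(0)=0$, Jensen's inequality gives
$$
\Theta(U_j^+)\le\int u_j\mathbf 1\{u_j>e^{S/8}\}\,\Theta(L-1)\,\mathrm d\mathbb G'_Y.
$$
We have $\Theta(L-1)\le(L+1)|\log L|$. On the domain of integration, $|\log L|\le\gamma S\le8\gamma\log u_j$. The integrand is therefore at most $8\gamma\Theta(u_j)(L+1)$, and
$$
\int_{E_j}\Theta(U_j^+)\,\mathrm d\mathbb G'_Z\le8\gamma\,\mathbb E'[\Theta(u_j);\tau_i=j]+8\gamma\,\mathbb G'(\tau_i=j)\,\mathbb E'\Theta(u_j). \tag{B.7}
$$

Combining (B.2), (B.4), (B.6) and (B.7) gives
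$$
H_i\le C\gamma\Big\{\mathbb E'\psi(u_{\tau_i})+\sum_je^{-\ell}\,\mathbb E'\psi(u_j)\Big\}. \tag{B.8}
$$

**Step 3: summation.** For any bounded stopping time $\tau\ge i$, optional stopping gives
$$
\mathbb E'\psi(f_\tau/f_i-1)=\mathbb E_Q[\log(f_\tau/f_i)\mid\mathcal F_i]=\mathbb E_Q\Big[\sum_{t=i+1}^\tau h_t\ \Big|\ \mathcal F_i\Big].
$$
Apply this with $\tau=\tau_i+1$, and with $\tau=j+1\le i+2\ell+1$. By (B.3) and (B.8),
$$
\operatorname{Ent}(g)\le C\gamma\,\mathbb E_Q\Big[\sum_{i\text{ cut}}\ \sum_{t=i+1}^{\tau_i+1}h_t+\sum_{\ell\ge1}e^{-\ell}\sum_{i\ge0}\ \sum_{t=i+1}^{i+2\ell+1}h_t\Big].
$$
Each $h_t$ appears at most twice in the first term. Its total weight in the second is at most $\sum_\ell(2\ell+1)e^{-\ell}<\infty$. This proves (5). ∎

*Proof of Proposition 2.* The spacing $\delta$ is also $\varepsilon$-weak. A checkerboard sweep conditions a density first on the even knots and then on the odd knots. The first operation does not increase entropy, and Theorem 3 applies to the second. So $\kappa_1\le c_1\varepsilon$.

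Taking $f=1+su$ in (5), with $u$ bounded, and letting $s\to0$ gives the same inequality for variances. A product of $k$ alternating half-sweeps thus has norm at most $(c_1\varepsilon)^{(k-1)/2}$ on mean-zero functions. Hence $\rho\le c_1\varepsilon$ for the checkerboard scheme.

For $n$ lexicographic sweeps, give the update of $i$ in sweep $j$ the level $i+2j$. Sorting by level preserves the order of every pair of updates at adjacent indices, and all other pairs commute. Levels $m+2,\dots,2n+1$ are complete alternating half-sweeps. So $\|K^n\|\le(c_1\varepsilon)^{(2n-m-1)/2}$ on mean-zero functions for large $n$, and $\rho\le c_1\varepsilon$.

To prove (6) we use conditional independence, as in the even/odd reduction of Caputo and Parisi (2021). Let $\mathcal M$ be generated by the path at the midpoints $(i+\frac12)\delta$, $0\le i\le m$. Theorem 3 on the grid of spacing $\delta/2$ gives $\operatorname{Ent}(\mathbb E[f\mid\mathcal M])\le c_1\varepsilon\operatorname{Ent}(f)$. Given $\mathcal M$ the knots are independent, so tensorisation of entropy gives
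$$
(1-c_1\varepsilon)\operatorname{Ent}(f)\le\mathbb E\operatorname{Ent}(f\mid\mathcal M)\le\sum_i\mathbb E\operatorname{Ent}(f\mid\mathcal M,X_j,\ j\ne i).
$$
Removing $\mathcal M$ from the conditioning can only increase each term on the right. This proves (6).

By convexity and (6), one random update multiplies entropy by at most $1-(1-c_1\varepsilon)/m$. Its operator is self-adjoint and non-negative, and linearising (6) bounds its norm on mean-zero functions by the same number. Taking $m$th powers completes the proof. ∎

*Proof of Proposition 3.* Fix $\delta$, $n$ and an integer $J\ge2$.

**Step 1: rare sets.** For each integer $k\ge2$ there are sets $B_k,B_k'$ with
$$
e^{-M_k}:=\langle\mathbf 1_{B_k},P_{J\delta}\mathbf 1_{B_k'}\rangle>k\{\pi(B_k)\pi(B_k')\}^{1/2+1/k}. \tag{B.9}
$$
Indeed, suppose not, and choose $r\in(1,2)$ with $r(1/2+1/k)>1$. Let $f,g\ge0$ have unit $\mathcal L^r$ norm. Integrating over their level sets and using Markov's inequality gives
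$$
\langle f,P_{J\delta}g\rangle\le k\Big(\int_0^\infty\min(1,s^{-r})^{1/2+1/k}\,\mathrm ds\Big)^2<\infty.
$$
Then $P_{J\delta}$ maps $\mathcal L^r$ boundedly to $\mathcal L^{r'}$, contrary to hypothesis.

Both sets in (B.9) have measure at least $e^{-M_k}$. It follows that $\pi(B_k)\pi(B_k')\le k^{-k}$, so $M_k\to\infty$. It also follows that each set has measure at most $e^{-M_k(1-4/(k+2))}$. Dropping the index $k$, we may choose $s\to\infty$ with $s=o(M)$ such that $R_0:=B\cup B'$ satisfies $\pi(R_0)\le e^{-M+s}$.

Put $s_r=4^rs$ and
$$
R_{r+1}:=R_r\cup\bigcup_{j=1}^J\{P_{j\delta}\mathbf 1_{R_r}\ge e^{-2s_r}\}.
$$
Once $e^s\ge J+1$, Markov's inequality and induction give $\pi(R_r)\le e^{-M+s_r}$ for every $r$.

**Step 2: the initial law.** Let $i_0=\lfloor m/2\rfloor$, and call $\{i_0,\dots,i_0+J\}$ the *window*. By Assumption 2, the density of the knots in the window, relative to the stationary chain, tends pointwise to one as $m\to\infty$. By Scheffé's lemma the two laws converge in total variation. Let $k=k(m)\to\infty$ so slowly that their distance is eventually at most $e^{-3M}$.

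Let $Q$ be $\mathbb G$ conditioned on $\{X_{i_0}\in B,\ X_{i_0+J}\in B'\}$. Then $H(Q\mid\mathbb G)=M+o(1)$, and the density of $Q$ is at most $2e^M$. Every law $\nu$ obtained from $Q$ by updates inherits this bound. For $i<j<l$ in the window, the Markov property of the stationary chain and the definition of $R_{r+1}$ give
$$
\nu(X_i\in R_r,\ X_j\notin R_{r+1},\ X_l\in R_r)\le2e^M\{\pi(R_r)e^{-2s_r}+e^{-3M}\}\le2e^{-s}+2e^{-2M}. \tag{B.10}
$$
The right side tends to zero.

**Step 3: persistence.** Condition on the sequence of updated indices. Define an *active interval* which starts as the window and loses an end-point whenever that end-point is updated. We claim that, after $r$ updates in the window, all active knots lie in $R_{r+1}$ with probability $1-o(1)$, uniformly over update sequences for each fixed $r$.

For $r=0$, apply (B.10) with $i,l$ the ends of the window. If an interior active knot is updated, its neighbours are active and unchanged, so (B.10) applied to the new law places it in the next set. Any other update leaves the remaining active knots unchanged, and the sets increase. The claim follows by induction.

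In $n$ sweeps of either scheme, the expected number of end-points lost is at most $4n$. The expected number of updates in the window is $n(J+1)$. Fix $r\ge1$, and let $E$ be the event that some knot in the window lies in $R_{r+1}$. By Markov's inequality,
$$
QK^n(E)\ge1-\frac{4n}J-\frac{n(J+1)}r-o(1).
$$
On the other hand $\mathbb G(E)\le(J+1)e^{-M+s_{r+1}}+e^{-3M}=e^{-(1-o(1))M}$. Since $H(\nu\mid\mathbb G)\ge\nu(E)\log(1/\mathbb G(E))-\log2$ for every law $\nu$,
$$
\liminf_{m\to\infty}\kappa_n(\delta,m)\ge1-\frac{4n}J-\frac{n(J+1)}r.
$$
Let $r\to\infty$ and then $J\to\infty$. ∎

*Proof of Theorems 1 and 2.* Clearly (c) implies (b). By Proposition 3, (b) implies hyperboundedness. Under Assumption 1, hyperboundedness implies (a) by (F4) and (F3).

If (a) holds and $\delta\ge\delta_0$, then $\delta/2\ge2/\lambda$, and Lemma 1 shows that $\delta/2$ is $\varepsilon_0$-weak. In the setting of Theorem 2, hyperboundedness gives the same conclusion for large $\delta$ by Lemma 2. In either case Proposition 2 gives (c), because $c_1\varepsilon_0\le1/4$ and $e^{-3/4}<1/2$. ∎

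*Proof of Proposition 1.* Take $w$ from Lemma 1 and $\varepsilon=\varepsilon_0$, and put $\Gamma=e^{-A+\varepsilon w}$. Both $w$ and $\Gamma$ are locally bounded. By (A.1) and (4), the expected number of proposals for a block with end-points $y,z$ is
$$
e^{-2\delta\Phi}\,\frac{q_{2\delta}(y,z)\,e^{-A(y)-A(z)}}{p_{2\delta}(y,z)}\le C\,\Gamma(y)\Gamma(z).
$$
Two applications of the Cauchy–Schwarz inequality, with (A.4), give
$$
\pi(\Gamma e^{2\varepsilon w})=\int e^{A+3\varepsilon w}\mathrm dx\le\Big(\int e^{-\lambda|x-\bar x|^2/4}\mathrm dx\Big)^{1/2}\pi(e^{12\varepsilon w})^{1/4}\,2^{d/8}<\infty. \tag{B.11}
$$
Together with (B.1), this bounds the equilibrium cost of every update by a constant. So $C_{\texttt{sweep}}=\mathcal O(m)$.

Now start the checkerboard scheme in a compact set. A knot updated between $y$ and $z$ has $\pi$-density
$$
\frac{p_\delta(y,x)p_\delta(x,z)}{p_{2\delta}(y,z)}\le e^{2\varepsilon\{w(x)+w(y)+w(z)\}}. \tag{B.12}
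$$
Choose $N\ge e^6$ such that $e^{w/2}\le N$ on the compact set and at $x_0,x_T$. Suppose that $\mathbb Ee^{w(X_i)/2}\le N$ for all $i$. By (B.12) and Hölder's inequality, an updated knot has moment at most $e^3N^{8\varepsilon}\le N$. The bound therefore holds throughout the run.

In the first half-sweep all blocks have bounded end-points. In each later half-sweep, the end-points $y,z$ of a block are either observations or were drawn conditionally independently in the preceding half-sweep. By (B.11), (B.12) and Hölder's inequality, $\mathbb E[\Gamma(y)\Gamma(z)]\le CN^{16\varepsilon}$. This proves the cost bound.

Finally, the relative entropy after the first sweep equals that of the odd knots after the first half-sweep. By (B.12) and (B.1), their log-density relative to equilibrium is at most $Cm+4\varepsilon\sum_{i\text{ odd}}w(X_i)$. This has expectation $\mathcal O(m)$. ∎

*Proof of Corollary 1.* Lemma 1 and Proposition 2 give $\rho\le1/2$ for all three schemes, and Proposition 1 gives $C_{\texttt{sweep}}=\mathcal O(T)$. This proves the first assertion. For the second, the relative entropy after $n+1$ sweeps is at most $Cm2^{-n}$. By Pinsker's inequality $\mathcal O(\log(T/\alpha))$ sweeps suffice, and each has expected cost $\mathcal O(T)$. ∎

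*Proof of Proposition 4.* Choose $h=4^k$ with $m^2\le h<4m^2$. Let $Q$ be $\mathbb G$ conditioned on all knots lying within distance one of $3h/2$. Jensen's inequality in (A.1) gives
$$
e^{A(x)+A(y)}p_\delta(x,y)\ge e^{-C(1+x^2+y^2)}.
$$
Since $p_T(0,0)\to1$, the conditioning event has probability at least $e^{-Cmh^2}$. Hence $H(Q\mid\mathbb G)=\mathcal O(m^5)$.

Consider a block whose end-points are within $m^{3/2}=o(h)$ of $3h/2$. Its density with respect to the Brownian bridge is proportional to $\exp\int_0^{2\delta}(h^2/2-\phi(Y_t))\,\mathrm dt$. This weight equals one on paths that stay in $[h,2h]$, and it never exceeds $e^{\delta h^2+2\delta}$. By the reflection principle, the Brownian bridge leaves $[h,2h]$ with probability at most $2e^{-(1-o(1))h^2/(4\delta)}$.

For $\delta<1/2$ we have $\delta<1/(4\delta)$. The law of the block is therefore within total variation distance $e^{-ch^2}$ of the Brownian bridge, for some $c>0$ and all large $m$. So the updated knot is within $\sqrt m$ of the average of its neighbours, except with probability at most $e^{-ch^2}+2e^{-m/\delta}$.

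Take a union bound over at most $m^2$ updates. With probability tending to one, for each $j\le2m/5$, the knots with indices in $[j+1,m-j]$ are within $1+j\sqrt m$ of $3h/2$ after $j$ half-sweeps. In particular the middle knot exceeds $h$ after $\lfloor m/5\rfloor$ sweeps. Under $\mathbb G$ its law converges to $\pi$, so the same event has probability tending to zero. ∎
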